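# Network rates for distance-based functions depend on the dimension and the curvature of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of $f(x)=g(\min_{z\in\mathcal C}\|x-z\|_p^p)$ by ReLU networks of polylogarithmic depth, where $g$ is $\alpha$-Hölder and $\mathcal C\subseteq[0,1]^D$ has covering dimension $d$. Cloninger and Klock reach accuracy $\varepsilon^\alpha$ with about $\varepsilon^{-\max\{1,d\}}$ parameters and show that this is optimal for $d\le1$. We find the optimal exponent on the cube for all integers $2\le d<D$ and all $1\le p<\infty$. It equals $d$ only for $p=1$. Otherwise it is smaller by an explicit amount of order $2^{-D/d}$.

We then take $p=2$ and restrict the inputs to a smooth $n$-dimensional domain. The exponent $d$ can always be lowered, but $n$ does not determine by how much. The best possible gain has order $2^{-n/d}$ on a flat domain and is $n^{-\Theta(n)}$ on the real projective space. Curvature of the domain therefore changes the polynomial rates of both approximation and estimation.

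## 1 Introduction

Much of the approximation theory of neural networks asks which notion of dimension governs the size of a network. For $\alpha$-Hölder functions on $[0,1]^D$ it is the ambient dimension: ReLU networks of logarithmic depth need about $\varepsilon^{-D}$ parameters to reach accuracy $\varepsilon^\alpha$ [18]. If the inputs lie on an $n$-dimensional manifold, $D$ is replaced by $n$ [16]. Such bounds need only the covering numbers of the domain [14], and they extend to compositions of Hölder maps [13]. In these results a curved domain has the same exponent as a flat one.

Cloninger and Klock [7] place the low dimension in the target instead. The second of their two function classes consists of sums of functions
$$f(x)=g\Big(\min_{z\in\mathcal C}\operatorname m(x,z)^p\Big),$$
where the set of attractors $\mathcal C$ has packing numbers $O(t^{-d})$ at scale $t$. Their leading example is $\operatorname m(x,z)^p=\|x-z\|_p^p$. They replace $\mathcal C$ by an $\varepsilon$-net and obtain $\varepsilon^{-\max\{1,d\}}$ parameters, up to logarithms. They show that this bound and the resulting regression rate are optimal for $d\le1$. The case $d>1$ is not settled there.

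Convexity gives a second bound. For $p\ge2$ the inner minimum is semiconcave, and bounded Lipschitz convex functions of $D$ variables have entropy of order $\varepsilon^{-D/2}$ [5, 9]. Hundrieser, Staudt and Munk [10] observed, in the context of optimal transport, that the entropy of such minima can be bounded through either the inputs or the attractors. For a rough set $\mathcal C$ and a smooth $n$-dimensional domain this gives the exponent $\min\{d,n/2\}$. It does not improve on [7] once $n\ge2d$.

### 1.1 Limits of measuring complexity by packing numbers

**Hidden attractors.** A point of an $\varepsilon$-net is needed only if some input clearly prefers it to the other points. If $\mathcal C$ is a smooth closed manifold and $p=2$, most points fail this test, and a $\sqrt\varepsilon$-net suffices. A rough set can make more of its points visible by spreading them in new directions at finer scales. But only finitely many directions are available, and packing numbers do not record this constraint.

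**Curved domains.** For $p=2$, the inputs in a flat domain that prefer a given attractor form a convex set. In a chart of a curved domain they can form many small pieces, interleaved with those of other attractors. A curved domain may therefore see more attractors than a flat domain of equal dimension.

### 1.2 Contribution

For integers $d\ge1$ and $n\ge0$, write $n=kd+j$ with $0\le j<d$ and put
$$\Delta(d,n):=2^{-k}\Big(d-\frac j2\Big)=d-\sum_{i=1}^n2^{-\lceil i/d\rceil}.\tag{1}$$
Then $d\,2^{-n/d}\le\Delta(d,n)\le2d\,2^{-n/d}$ and $\Delta(d,n+d)=\Delta(d,n)/2$.

**Functions on the cube.** In the setting of [7], the optimal exponent is
$$d-\min\{1,\,2-2/p\}\,\Delta(d,D-1).$$
The upper and lower bounds agree up to logarithms, and they also determine the minimax regression rate.

**Functions on curved domains.** For $p=2$, the exponent can be lowered by at least $(18n(D+1)^2)^{-n}$ on every smooth $n$-dimensional domain. An arithmetic construction shows that on projective $n$-space it cannot be lowered by more than $d(6d)^{n-1}/(n-1)!$. A flat domain needs dimension at least $(1-o(1))\,dn\log_2n$ to be equally hard.

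### 1.3 Organization of the paper

Sections 2 and 3 state the two main results, and Section 4 applies them to regression. Section 5 reduces approximation to a counting problem, which Sections 6 and 7 treat in the two settings. Section 8 lists open questions. Two auxiliary proofs are in the Appendix.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\mathbb B_r$ for the closed Euclidean ball of radius $r$ about $0$, and $(t)_+=\max\{t,0\}$. For $t\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal N(S,t)$ be the number of half-open dyadic cubes of side $t$ that meet $S$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and positive constants called $C$ or $\kappa$, may depend on the domain and the fixed parameters of the function class. They never depend on $\varepsilon$ or on the individual target. A fixed power of $\log(1/\varepsilon)$ is written $\operatorname{polylog}$.

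**Definition 1.** A ReLU network $\Phi$ is a composition of $L(\Phi)$ affine maps, with $(\cdot)_+$ applied coordinatewise between consecutive maps. Its number of nonzero weights and biases is $P(\Phi)$.

## 2 Main result: distance-based functions on the cube

Fix an integer $d\ge2$, a real $p\ge1$ and $\alpha\in(0,1]$. Put
$$\varphi(x,z):=D^{-1}\|x-z\|_p^p,\qquad\varphi(x,\mathcal C):=\min_{z\in\mathcal C}\varphi(x,z).$$
Fix also a constant $A$ that is large enough in terms of $D$, $d$ and $p$. The upper bounds hold for every $A$.

**Definition 2.** A nonempty closed set $\mathcal C\subseteq[0,1]^D$ is *admissible* if $\mathcal N(\mathcal C,t)\le At^{-d}$ for all dyadic $t\le1$. The class $\mathcal F$ consists of the functions $g(\varphi(\cdot,\mathcal C))$ with $\mathcal C$ admissible and $g:[0,1]\to[0,1]$ satisfying $|g(t)-g(t')|\le|t-t'|^\alpha$.

Up to constants, this is Class 2 of [7] with one summand and the normalized $\ell_p$ metric. Any fixed number of summands gives the same exponents.

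**Theorem 3.** *Let $2\le d<D$ and*
$$s:=d-\min\{1,\,2-2/p\}\,\Delta(d,D-1).$$
*The following hold for all sufficiently small $\varepsilon>0$.*

*1) For every $f\in\mathcal F$ there is a ReLU network with $\sup_{[0,1]^D}|f-\Phi|\le\varepsilon^\alpha$ and*
$$L(\Phi)\lesssim\operatorname{polylog},\qquad P(\Phi)\lesssim\varepsilon^{-s}\operatorname{polylog}.$$

*2) There is $f\in\mathcal F$ such that every ReLU network with $\sup_{[0,1]^D}|f-\Phi|\le\varepsilon^\alpha$ satisfies*
$$P(\Phi)\,L(\Phi)\log(P(\Phi)+2)\gtrsim\varepsilon^{-s}.$$

*Proof.* See Section 6. ∎

Part 2) puts no restriction on the size or precision of the weights. For $d=2$, where [7] gives the exponent $2$, the optimal exponents are as follows.

| | $D=3$ | $D=4$ | $D=5$ | $D=6$ | $D\to\infty$ |
|---|---|---|---|---|---|
| $p=1$ | $2$ | $2$ | $2$ | $2$ | $2$ |
| $p=4/3$ | $3/2$ | $13/8$ | $7/4$ | $29/16$ | $2$ |
| $p\ge2$ | $1$ | $5/4$ | $3/2$ | $13/8$ | $2$ |

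For $p>1$, the exponent of [7] is thus the best one valid in all ambient dimensions at once, although it is optimal in none of them.

## 3 Main result: distance-based functions on curved domains

In this section $p=2$. For a compact domain $\mathcal A\subseteq[0,1]^D$, let $s(\mathcal A)$ be the infimum of all $s$ for which part 1) of Theorem 3 holds with the error measured on $\mathcal A$. The attractors may still lie anywhere in the cube. We call $d-s(\mathcal A)$ the *gain*.

A *smooth $n$-dimensional domain* is a finite union of images of $[0,1]^n$ under $C^\infty$ maps. This includes all compact smooth $n$-dimensional submanifolds. We compare two examples. The first is the flat cube
$$\mathcal Q_n:=[0,1]^n\times\{0\}^{D-n}.$$
For the second, let $D=\binom{n+2}2+1$ and identify $\mathbb R^D$ isometrically with $\mathrm{Sym}_{n+1}\times\mathbb R$, using the Frobenius norm on symmetric matrices. With $o$ the center of $[0,1]^D$, put
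$$\mathcal V_n:=\big\{o+\tfrac12(vv^\top,0):v\in\mathbb R^{n+1},\ |v|=1\big\}.$$
This is the Veronese embedding of real projective $n$-space. It is a connected, compact, analytic manifold of positive reach.

**Theorem 4.** *Let $p=2$ and $2\le d<n\le D$.*

*1) The flat domain satisfies $\Delta(d,n)\le d-s(\mathcal Q_n)\le\Delta(d,n-1)$.*

*2) Every smooth $n$-dimensional domain $\mathcal A\subseteq[0,1]^D$ satisfies*
$$d-s(\mathcal A)\ge\big(18n(D+1)^2\big)^{-n}.$$

*3) The projective space satisfies*
$$d-s(\mathcal V_n)\le\frac{d\,(6d)^{n-1}}{(n-1)!}.$$

*In particular, $s(\mathcal V_n)>s(\mathcal Q_n)$ whenever $n>40d$. For fixed $d$ and $n\to\infty$,*
$$n^{-(5+o(1))n}\le d-s(\mathcal V_n)\le n^{-(1-o(1))n}.$$

*Proof.* See Section 7. ∎

**Remark 5.**

1. The manifold $\mathcal V_n$ does not change with $\varepsilon$. Its covering numbers agree with those of $\mathcal Q_n$ up to constants, so no bound in terms of covering numbers alone can be sharp on both domains.
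2. For fixed $n$, the gain in part 2) is at least an inverse power of $D$. On the full cube it is exponentially small in $D$.

## 4 Implications for nonparametric regression

Consider $m$ independent samples of $Y=f(X)+\zeta$, where $\zeta$ is standard normal and independent of $X$. Let $\mathcal R_m(\mathcal A)$ be the minimax value of $\mathbb E(\hat f(X)-f(X))^2$. The supremum is over $f\in\mathcal F$ and all distributions of $X$ on $\mathcal A$. The bound in [7, Section 4] is $m^{-2\alpha/(2\alpha+d)}$ up to logarithms.

**Corollary 6.** *In the setting of Theorem 3,*
$$m^{-\frac{2\alpha}{2\alpha+s}}\lesssim\mathcal R_m([0,1]^D)\lesssim m^{-\frac{2\alpha}{2\alpha+s}}\log^Cm.$$
*If $p=2$ and $n>40d$, then $\mathcal R_m(\mathcal V_n)\gtrsim m^\kappa\,\mathcal R_m(\mathcal Q_n)$ for some $\kappa>0$.*

*Proof.* See the end of Section 7. ∎

## 5 Preparatory material: exposed families

Both theorems come down to counting attractors that are each clearly preferred by some input.

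**Definition 7.** Pairs $(x_i,z_i)\in\mathcal A\times[0,1]^D$, $i=1,\dots,\nu$, form an *$\varepsilon$-exposed family* if $\{z_1,\dots,z_\nu\}$ is admissible and
$$\varphi(x_i,z_j)\ge\varphi(x_i,z_i)+\varepsilon\qquad(i\ne j).$$
The family is *level* if there is $t_0$ such that $\varphi(x_i,z_i)\le t_0$ and $\varphi(x_i,z_j)\ge t_0+\varepsilon$ for all $i\ne j$.

**Lemma 8.** *Suppose that every $\varepsilon$-exposed family has at most $\nu$ members. Then every admissible $\mathcal C$ has a subset $Z$ with $|Z|\lesssim\nu\log(1/\varepsilon)$ and*
$$\varphi(x,Z)\le\varphi(x,\mathcal C)+3\varepsilon\qquad(x\in\mathcal A).$$
*Moreover, every $f\in\mathcal F$ is approximated on $\mathcal A$ within $O(\varepsilon^\alpha)$ by a network with $L\lesssim\operatorname{polylog}$ and $P\lesssim(\nu+\varepsilon^{-1})\operatorname{polylog}$.*

*Proof.* Since $\varphi$ is Lipschitz, there is $X\subseteq\mathcal A$ with $|X|\lesssim\varepsilon^{-D}$ such that every $x\in\mathcal A$ has some $x'\in X$ with $\sup_z|\varphi(x,z)-\varphi(x',z)|\le\varepsilon$. For $x\in X$ choose a nearest point $z(x)\in\mathcal C$. Say that $x$ *serves* $x'$ if $\varphi(x',z(x))<\varphi(x',\mathcal C)+\varepsilon$. Every point serves itself.

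Given $X'\subseteq X$, join two distinct points of $X'$ if one serves the other. An independent set of this graph gives an exposed family, so it has at most $\nu$ elements. By Turán's theorem there are at least $\frac12|X'|(|X'|/\nu-1)$ edges. Hence some $x$ serves at least $|X'|/(2\nu)$ points of $X'$.

Starting with $X'=X$, add $z(x)$ to $Z$, remove the points served by $x$, and repeat. Nothing is left after $O(\nu\log|X|)$ rounds. The error is at most $\varepsilon$ on $X$, and therefore at most $3\varepsilon$ on $\mathcal A$.

The network is that of [7, Section 7], with $Z$ in place of a net. Its size is checked in Section 9.2. ∎

**Lemma 9.** *Suppose that there is a level $\varepsilon$-exposed family with $\nu\ge2$ members. Then there is $f\in\mathcal F$ such that every network with $\sup_{\mathcal A}|f-\Phi|<\varepsilon^\alpha/2$ satisfies $PL\log(P+2)\gtrsim\nu$.*

*Proof.* Let $g(t)=\min\{(t-t_0)_+,\varepsilon\}^\alpha$. For $I\subseteq\{2,\dots,\nu\}$, let $f_I\in\mathcal F$ use this $g$ and the attractors $z_i$ with $i\in I\cup\{1\}$. For $i\ge2$ we have
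$$f_I(x_i)=0\ \text{ if }i\in I,\qquad f_I(x_i)=\varepsilon^\alpha\ \text{ if }i\notin I.\tag{2}$$
Suppose that every $f_I$ has an approximant with $PL\log(P+2)\le S$. Thresholded at $\varepsilon^\alpha/2$, these networks shatter $\nu-1$ points.

Absorb constant neurons into biases and delete unused neurons. Each network then has at most $P$ edges and $P+1$ computation units, so only $2^{O(S)}$ architectures occur. A ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log W)$ [2], which here is at most $CS$. Thus either $\nu-1\le CS$, or Sauer's lemma gives
$$2^{\nu-1}\le2^{O(S)}\big(e\nu/(CS)\big)^{CS}.$$
In both cases $\nu\lesssim S$. ∎

An admissible set can be distributed unevenly among small cubes. We therefore estimate all of its pieces together.

**Definition 10.** A *collection with budget $B$* is a finite list of nonempty finite sets $S\subseteq[0,1)^k$ such that $\sum_S\mathcal N(S,t)\le Bt^{-d}$ for all dyadic $t\le1$. Its *size* is $\sum_S|S|$.

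Such a collection contains at most $B$ sets. Passing to subsets or coordinate projections does not increase the budget. To *zoom* at a dyadic scale $\delta$ means to cut each set along the dyadic cubes of side $\delta$ and rescale each cube to $[0,1)^k$. This preserves the size and gives budget $B\delta^{-d}$. In the same way, zooming a finite admissible set gives a collection with budget $A\delta^{-d}$. Implicit constants below do not depend on the budget.

## 6 Proof of Theorem 3

### 6.1 Proof sketch and comparison with $\varepsilon$-nets

The net argument uses only that exposed attractors are separated. We also use that, after a quadratic correction, they lie on a convex graph over $\mathbb R^{D-1}$ with some margin $\eta$. Each attractor then has a cell of slopes and a cell of positions, and the second contains a multiple of the polar of the first.

A direction in which the slope cell has width $\eta^b$ contributes to the count only at scales between $\eta^{1-b}$ and $\eta^{1-2b}$. Roughly, a set that exhausts its budget needs $d$ such directions at every scale. Each group of $d$ directions halves the remaining logarithmic range of scales, which leads to (1).

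The use of polar cells in convex approximation is familiar from Arya, da Fonseca and Mount [1]. Adding positions to slopes goes back to Minty [12] and Dudley [9].

### 6.2 Proof details

**Lemma 11.** *For any $b_1,\dots,b_n\in[0,1]$ there is $u\in[0,1]$ such that*
$$F(u):=\sum_{k=1}^n\min\{b_k,(u-b_k)_+\}\le du-\Delta(d,n).$$

*Proof.* See Section 9.1. ∎

Call a finite set $\{y_i\}\subseteq[0,1)^n$ *$\eta$-convex* if there are $h_i\in\mathbb R$ and $\xi_i\in\mathbb B_1$ with
$$h_j\ge h_i+\xi_i\cdot(y_j-y_i)+\eta\qquad(i\ne j).\tag{3}$$

**Proposition 12.** *For $\eta\le1/2$, a collection of $\eta$-convex sets with budget $B$ has size $\lesssim B\eta^{-d+\Delta(d,n)}\log(1/\eta)$.*

*Proof.* Fix one set of the collection and define
$$V_i:=\{\xi\in\mathbb B_2:h_k\ge h_i+\xi\cdot(y_k-y_i)\text{ for all }k\},\qquad V_i':=\tfrac12(\xi_i+V_i),$$
$$W_i:=\{v:|(\xi-\xi')\cdot v|\le\eta/8\text{ for all }\xi,\xi'\in V_i\}.$$
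The convex set $V_i$ contains a ball of radius $\eta/\sqrt n$. Every slope in $V_i'\subseteq V_i$ satisfies (3) with margin $\eta/2$.

**1. Monotonicity.** Let $i\ne j$, $\xi\in V_i'$, $\xi'\in V_j'$, $y\in y_i+W_i$ and $y'\in y_j+W_j$. We claim that
$$(\xi-\xi')\cdot(y-y')>0.\tag{4}$$
Put $\ell(w)=h_i+\xi\cdot(w-y_i)$ and $\ell'(w)=h_j+\xi'\cdot(w-y_j)$. Then $e:=(\ell-\ell')(y_i)\ge\eta/2$. For $k\ne i$,
$$h_k-h_i-\xi\cdot(y_k-y_i)\ge\eta/2,\qquad h_k-h_i-\xi'\cdot(y_k-y_i)=h_k-\ell'(y_k)-e\ge-e.$$
With $\theta=\eta/(4e)\le1/2$, it follows that $(1-\theta)\xi+\theta\xi'\in V_i$. The definition of $W_i$ now gives $|(\xi-\xi')\cdot(y-y_i)|\le e/2$, so $(\ell-\ell')(y)>0$. By symmetry $(\ell-\ell')(y')<0$. Subtracting proves (4).

For each $\delta>0$, the sets
$$Z_i(\delta):=V_i'+\delta^{-1}\big(y_i+(W_i\cap\mathbb B_\delta)\big)$$
are therefore pairwise disjoint. Indeed, $\xi+y/\delta=\xi'+y'/\delta$ would contradict (4).

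**2. Volumes.** By John's theorem, $V_i$ lies between translates of two constant multiples of a rectangular box with sides $\eta^{b_1},\dots,\eta^{b_n}$, where $b_k\in[0,1]$. Then $W_i$ contains a centered box with the same axes and sides $\asymp\eta^{1-b_k}$. If $\delta\asymp\eta^{1-u}$, we obtain
$$\operatorname{vol}Z_i(\delta)\gtrsim\prod_k\max\{\eta^{b_k},\eta^{(u-b_k)_+}\}=\eta^{F(u)}.$$
Lemma 11 thus provides a dyadic $\delta_i\in[\eta,1]$ with
$$\operatorname{vol}Z_i(\delta_i)\gtrsim(\eta/\delta_i)^d\,\eta^{-\Delta(d,n)}.$$

**3. Counting.** Fix $\delta$ and a dyadic cube of side $\delta$. The sets $Z_i(\delta)$ with $y_i$ in this cube lie in a common ball of radius $O(1)$. So the cube contains $O((\delta/\eta)^d\eta^{\Delta(d,n)})$ points with $\delta_i=\delta$. Over the whole collection there are at most $B\delta^{-d}$ occupied cubes. Summing over the $O(\log(1/\eta))$ values of $\delta$ finishes the proof. ∎

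The next construction shows that the exponent in Proposition 12 is attained.

**Lemma 13.** *Let $n\ge0$ and $\eta\in(0,1]$. There is a set $Z\subseteq\mathbb B_C\subseteq\mathbb R^{n+1}$ with $\mathcal N(Z,t)\lesssim t^{-d}$ and $|Z|\ge\eta^{-d+\Delta(d,n)}$, and there are vectors $w(z)$ with $\|w(z)\|_p=1/4$, such that*
$$\|\tau(z'-z)+w(z)\|_p\ge\tfrac14+\kappa\tau\eta\qquad(z\ne z'\in Z,\ \tau>0).$$

*Proof.* Put $r_l=\eta^{1-2^{1-l}}$, so that $r_1=1$ and $r_{l+1}^2=\eta r_l$. With $l(i)=\lceil i/d\rceil$, define
$$Y=\prod_{i=1}^n\big(r_{l(i)+1}\mathbb Z\cap[0,r_{l(i)}]\big),\qquad h(y)=\sum_{i=1}^n\frac{y_i^2}{r_{l(i)}},$$
and let $Z$ be the graph of $h$ over $Y$. Since $r_l/r_{l+1}=\eta^{-2^{-l}}$, the bound on $|Z|$ follows from (1).

A factor of $Y$ with index $l$ meets $O(\max\{r_l,t\}/\max\{r_{l+1},t\})$ dyadic intervals of length $t$. Each index occurs at most $d$ times, so telescoping gives $\mathcal N(Y,t)\lesssim t^{-d}$. The same bound holds for $Z$, because $|\nabla h|\lesssim1$ on the convex hull of $Y$.

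For $z=(y,h(y))$, let $a$ be the vector $(-\nabla h(y),1)$, normalized in the norm dual to $\ell_p$. For any other $z'=(y',h(y'))\in Z$,
$$a\cdot(z'-z)\asymp\sum_i\frac{(y_i'-y_i)^2}{r_{l(i)}}\ge\eta.$$
Choose $w(z)$ with $a\cdot w(z)=\|w(z)\|_p=1/4$ and apply Hölder's inequality. ∎

**Proof of Theorem 3, part 1).** Put $q=\min\{p,2\}$ and $\Delta=\Delta(d,D-1)\le d/2$. Then $s=d-(2-2/q)\Delta\ge d/q$, so $s\ge1$ and $ps\ge d$. By Lemma 8, it suffices to show that every $\varepsilon$-exposed family has
$$\nu\lesssim\varepsilon^{-s}\log^2(1/\varepsilon).\tag{5}$$
For $p=1$ this holds because the $z_i$ are $\kappa\varepsilon$-separated. Let $p>1$.

Among the pairs with $\|x_i-z_i\|_p\le2\varepsilon^{1/p}$, the $z_i$ are $\kappa\varepsilon^{1/p}$-separated. There are $O(\varepsilon^{-d/p})$ such pairs. Divide the others into $O(\log(1/\varepsilon))$ classes according to the power of two $\rho$ with $\rho\le\|x_i-z_i\|_p<2\rho$. Fix a class, dilate by $1/\rho$, and put $\epsilon=\varepsilon/\rho^p\le1$.

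The gradient of $\|\cdot\|_p^p$ is $(q-1)$-Hölder on bounded sets, and its value $a_i$ at $z_i-x_i$ satisfies $|a_i|\asymp1$. Hence, for $i\ne j$ with $|z_j-z_i|\le1$,
$$a_i\cdot(z_j-z_i)+C|z_j-z_i|^q\ge\epsilon.$$
After splitting into $2D$ subclasses, we may assume that the last coordinate of every $a_i$ is positive and largest in absolute value. Write $z_i=(y_i,h_i)\in\mathbb R^{D-1}\times\mathbb R$ and divide by that coordinate. Since $C|v|^q\le\epsilon/2+C'\epsilon^{1-2/q}|v|^2$, we get
$$h_j-h_i-\xi_i\cdot(y_j-y_i)+\lambda|z_j-z_i|^2\ge\kappa\epsilon,\qquad|\xi_i|\lesssim1,\quad\lambda\asymp\epsilon^{1-2/q}.\tag{6}$$

Choose a dyadic $\sigma\asymp1/\lambda$ so small that $\rho\sigma\le1$ and cubes of side $\sigma$ have diameter at most $\min\{1,1/(2\lambda)\}$. Within one such cube, (6) for $(i,j)$ and $(j,i)$ gives
$$|h_j-h_i|\le C|y_j-y_i|+\tfrac12|z_j-z_i|.$$
Thus $|z_j-z_i|\lesssim|y_j-y_i|$. In particular the $y_i$ are distinct, and the quadratic term in (6) can be replaced by $\lambda'|y_j-y_i|^2$ with $\lambda'\asymp\lambda$.

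Let $y_0$ be a corner of the projected cube. Replace $h_i$ by $h_i+\lambda'|y_i-y_0|^2$ and $\xi_i$ by $\xi_i+2\lambda'(y_i-y_0)$. This removes the quadratic term and keeps the slopes bounded.

So zooming the original points at scale $\rho\sigma$ and projecting yields $\eta$-convex sets with $\eta\asymp\epsilon/\sigma\asymp\epsilon^{2-2/q}$ and budget $O((\rho\sigma)^{-d})$. By Proposition 12, the class has size at most a constant times
$$(\rho\sigma\eta)^{-d}\eta^{\Delta}\log(1/\varepsilon)\asymp\rho^{-d}\epsilon^{-s}\log(1/\varepsilon)=\rho^{ps-d}\varepsilon^{-s}\log(1/\varepsilon).$$
Since $\rho\lesssim1$ and $ps\ge d$, this proves (5). ∎

**Proof of Theorem 3, part 2).** By Lemma 9, it suffices to construct level $\kappa\varepsilon$-exposed families of size $\gtrsim\varepsilon^{-s}$.

For $p\ge2$, apply Lemma 13 with $n=D-1$ and $\eta=\varepsilon$. Take the pairs $(\tau z-w(z),\tau z)$ for a small constant $\tau$, translated to the center of the cube. They form the required family, with $t_0=4^{-p}/D$.

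For $p<2$, put $\delta=\varepsilon^{1/p}$. Construct the same pairs $(x,z)$ in $[0,1]^{D-d}$, now with $\eta=\varepsilon/\delta$ and with $\tau$ a small multiple of $\delta$. Use all pairs
$$\big((a,x),(a,z)\big),\qquad a\in\delta\mathbb Z^d\cap[0,1]^d.$$
The cost $\|\cdot\|_p^p$ is a sum over the two blocks of coordinates. Changing the first block of an attractor adds at least $\delta^p=\varepsilon$, and changing the second adds $\gtrsim\delta\eta=\varepsilon$. So the family is level.

The attractors meet $O(t^{-d})$ cubes for $t\ge\delta$, and $O(\delta^{-d}(t/\delta)^{-d})$ cubes for $t<\delta$. They are therefore admissible. Their number is at least
$$\delta^{-d}\eta^{-d+\Delta(d,D-1-d)}=\varepsilon^{-d+(2-2/p)\Delta(d,D-1)}.\qquad∎$$

## 7 Proof of Theorem 4

### 7.1 Proof sketch and comparison with the flat case

Lemma 13 spends $d$ dimensions each time it halves the logarithmic range of scales. On $\mathcal V_n$, squared distances can represent squares of affine functions in a chart. A group of attractors can then claim a dense grid of inputs on a hyperplane, although the hyperplanes of different groups cross. This spends only one dimension. If $l$ dimensions remain, it divides the range of scales by about $l/(6d)$, which produces the factorial.

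Hyperplanes with private points are a higher-dimensional form of the configurations in the minimal distance problem of Cohen, Pohoata and Zakharov [8]. Our construction combines strict convexity with a congruence, in the manner of Behrend [3]. Arithmetic constructions for the related point–line problem over finite fields appear in [11].

For the converse, we show that one dimension must be spent whenever the range of scales is divided by a fixed polynomial in $D$. The degrees of the sets in this induction grow quickly, so the exponents must not depend on them. We ensure this by comparing norms through unipotent matrices, whose products grow only polynomially.

### 7.2 The flat domain

Take an exposed family on $\mathcal Q_n$. Let $y_i$ and $\xi_i$ be the first $n$ coordinates of $z_i$ and $2x_i$, and let $h_i=|z_i|^2$. After division by a constant, these satisfy (3) with $\eta\asymp\varepsilon$. In particular the $y_i$ are distinct. Proposition 12 and Lemma 8 give $d-s(\mathcal Q_n)\ge\Delta(d,n)$.

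The level families from Theorem 3 in dimension $n$ lie in $\mathcal Q_n\times\mathcal Q_n$. By Lemma 9, they give $d-s(\mathcal Q_n)\le\Delta(d,n-1)$. This proves part 1).

### 7.3 The construction on projective space

**Lemma 14.** *Let $1\le l<n$, $J\in\mathbb N$, $H>0$ and $\theta=1/(nJ^3H)$. For $a\in\{0,\dots,J-1\}^l$ and $t=(t',t_{l+1})\in\mathbb R^l\times\mathbb R$, put*
$$P_a(t):=t_{l+1}-\frac{a\cdot t'}J+\frac{\theta|a|^2}2.$$
*If $t'\in H^{-1}\mathbb Z^l+\theta Ja$ and $P_a(t)=0$, then $|P_b(t)|\ge\theta/2$ for every other label $b$.*

*Proof.* Write $t'=w/H+\theta Ja$ with $w\in\mathbb Z^l$. Then
$$P_b(t)=P_b(t)-P_a(t)=\frac{(a-b)\cdot w}{JH}+\frac\theta2|a-b|^2.$$
The first term is an integer multiple of $1/(JH)$. The second lies between $\theta/2$ and $1/(2JH)$. ∎

**Proof of Theorem 4, part 3).** Let $T$ be a large integer and put
$$\beta_l=(l-1)!\,(6d)^{n-1-l}\quad(1\le l\le n),\qquad\lambda_l=T^{-6(\beta_{l+1}+\dots+\beta_n)}\quad(0\le l\le n).$$
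Then $\lambda_n=1$ and $l\beta_l=6d\beta_{l+1}$. Set $\varepsilon=\lambda_0$.

Let $K=K(n)\ge20n^2$ be a large constant and $\theta_0=1$. For $1\le l<n$, let $P_{l,a}$ be the functions of Lemma 14 with
$$J_l=T^{\beta_l},\qquad H_l=K/\theta_{l-1},\qquad\theta_l=1/(nJ_l^3H_l).$$
We regard them as functions on $\mathbb R^n$. Note that $\varepsilon/\theta_l^2\asymp\lambda_l$. To each sequence of labels $\mathbf a=(a_1,\dots,a_{n-1})$ we attach the quadratic polynomial
$$Q_{\mathbf a}:=\varepsilon\sum_{l=1}^{n-1}\theta_l^{-2}P_{l,a_l}^2.$$
The coefficients of its $l$-th summand are $O(\lambda_l)$.

**1. Inputs.** We build $t_{\mathbf a}\in\mathbb R^n$ one coordinate at a time, starting from $0\in\mathbb R$. At stage $l$, move each of the existing $l$ coordinates by at most $1/H_l$ to reach $H_l^{-1}\mathbb Z^l+\theta_lJ_la_l$. Then append the coordinate that makes $P_{l,a_l}$ vanish.

A stage changes the $\ell_1$ norm from $r$ to at most $2r+(2n+1)/K$. So $|t_{\mathbf a}|\le1$ if $K$ is large enough.

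The stages after stage $l$ move each coordinate by at most $\sum_{k>l}1/H_k\le2\theta_l/K$ in total. This changes every $P_{l,b}$ by at most $2n\theta_l/K\le\theta_l/(10n)$. By Lemma 14,
$$|P_{l,a_l}(t_{\mathbf a})|\le\frac{\theta_l}{10n},\qquad|P_{l,b}(t_{\mathbf a})|\ge0.4\,\theta_l\quad(b\ne a_l).$$
Consequently,
$$Q_{\mathbf a}(t_{\mathbf a})\le0.01\,\varepsilon,\qquad Q_{\mathbf b}(t_{\mathbf a})\ge0.16\,\varepsilon\quad(\mathbf b\ne\mathbf a).\tag{7}$$

**2. Covering numbers.** For $1\le l\le n$, the number of tails $(a_l,\dots,a_{n-1})$ is
$$\prod_{k=l}^{n-1}J_k^k=T^{6d(\beta_{l+1}+\dots+\beta_n)}=\lambda_l^{-d}.$$
Polynomials with the same tail differ by $O(\lambda_{l-1})$. For $r\in[\lambda_{l-1},\lambda_l]$, their coefficient vectors thus meet $O(\lambda_l^{-d})\le O(r^{-d})$ cubes of side $r$. For $r<\lambda_0$ the same bound holds, because there are only $\lambda_1^{-d}$ polynomials.

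**3. Attractors.** Write $Q_{\mathbf a}(t)=(t,1)^\top M_{\mathbf a}(t,1)$ with $M_{\mathbf a}$ symmetric. Choose a constant $\kappa$ with $\kappa|M_{\mathbf a}|\le1/2$ for all $\mathbf a$, and set
$$v_{\mathbf a}=\frac{(t_{\mathbf a},1)}{|(t_{\mathbf a},1)|},\qquad x_{\mathbf a}=o+\tfrac12(v_{\mathbf a}v_{\mathbf a}^\top,0),\qquad z_{\mathbf a}=o+\tfrac12\Big(-\kappa M_{\mathbf a},\sqrt{1-\kappa^2|M_{\mathbf a}|^2}\Big).$$
The $z_{\mathbf a}$ lie in the cube and are Lipschitz images of the coefficient vectors, so they form an admissible set. Moreover,
$$|x_{\mathbf a}-z_{\mathbf b}|^2=\frac12+\frac{\kappa\,Q_{\mathbf b}(t_{\mathbf a})}{2(1+|t_{\mathbf a}|^2)}.$$
By (7) and $|t_{\mathbf a}|\le1$, these pairs form a level family with margin $\asymp\varepsilon$. Its size is
$$\lambda_1^{-d}=\varepsilon^{-d+d\beta_1/(\beta_1+\dots+\beta_n)}\ge\varepsilon^{-d+d\beta_1/\beta_n},\qquad\frac{\beta_1}{\beta_n}=\frac{(6d)^{n-1}}{(n-1)!}.$$
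Consecutive values of $T$ give comparable values of $\varepsilon$, so such families exist at every small accuracy. Lemma 9 completes the proof. ∎

### 7.4 The upper bound on smooth domains

A semialgebraic set or map has *bounded complexity* if the number and degrees of its defining polynomials are bounded independently of $\varepsilon$. The coefficients are arbitrary. Constants in this subsection may depend on the complexity bound. We use three standard facts.

- **(S1)** A set defined by a first-order formula of bounded length from sets of bounded complexity has bounded complexity, and it has boundedly many connected components [4].
- **(S2)** The boundary of a semialgebraic subset of $\mathbb R^j$ has dimension less than $j$. Semialgebraic maps do not increase dimension [4].
- **(S3)** A semialgebraic subset of $[-1,1]^N$ of dimension at most $j$ and bounded complexity is covered by the images of boundedly many $1$-Lipschitz semialgebraic maps $[0,1]^j\to[-1,1]^N$ of bounded complexity. This is the $C^1$ case of the Yomdin–Gromov lemma [6].

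Call a finite set $S\subseteq[0,1)^N$ *$(j,\varepsilon)$-visible* if there are a semialgebraic set $V\subseteq[-1,1]^N$ of dimension at most $j$ and points $x(z)\in V$ such that
$$(z-z')\cdot x(z)\ge\varepsilon\qquad(z\ne z'\in S).\tag{8}$$

**Proposition 15.** *Let $0\le j\le n$ and $u=1/(18nN^2)$. Consider a collection with budget $B$ of $(j,\varepsilon)$-visible sets, whose sets $V$ have uniformly bounded complexity. Its size is $\lesssim B\varepsilon^{-d+u^j}\operatorname{polylog}$.*

*Proof.* We use induction on $j$ and may assume that $\varepsilon$ is small. By (8), the points $x(z)$ belonging to one set $S$ are distinct. For $j=0$ this gives $|S|\lesssim1$, which suffices.

Let $j\ge1$ and $\omega=\varepsilon^u$. By (S3), after keeping a constant fraction of each $S$, we may assume that $x(z)=\iota(t(z))$ for one map $\iota:[0,1]^j\to[-1,1]^N$ per set. All objects below are defined separately for each $S$.

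**1. A common norm.** For $t\in[0,1]^j$ and $\ell\in\mathbb R^N$, define
$$\|\ell\|_t:=\varepsilon|\ell|+\max_{t'\in[0,1]^j}|\ell\cdot\iota(t')|\Big(1+\frac{|t-t'|}{\omega^2}\Big)^{-1/u}.$$
This family of norms has bounded complexity, since $1/u$ is a fixed integer. It satisfies
$$|\ell\cdot\iota(t)|\le\|\ell\|_t\le\max_{|t'-t|\le\omega}|\ell\cdot\iota(t')|+C\varepsilon|\ell|,\tag{9}$$
and $\|\cdot\|_t\asymp\|\cdot\|_{t'}$ whenever $|t-t'|\lesssim\omega^2$.

For the standard basis $e_1,\dots,e_N$, put
$$r_k(t):=\min\{\|e_k+\ell\|_t:\ell\in\operatorname{span}(e_1,\dots,e_{k-1})\}\in[\varepsilon,C].$$
Partition $[0,1]^j$ according to the dyadic intervals $[\bar r_k,2\bar r_k)$ containing these $N$ numbers, and then into connected components. By (S1) there are $O(\log^N(1/\varepsilon))$ pieces. We claim that on each piece $U$,
$$\|\ell\|_{t'}\le\Lambda\|\ell\|_t\quad(t,t'\in U),\qquad\text{where }\Lambda:=C\omega^{-2jN}.\tag{10}$$

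Let $T_t$ be the upper triangular matrix whose $k$-th column is a minimizing vector $e_k+\ell$, divided by $\bar r_k$. Then $\|T_ta\|_t\asymp|a|$. The upper bound is the triangle inequality. For the lower bound, the definition of $r_N$ gives $|a_N|\le\|T_ta\|_t$. Removing the contribution of the last column at most triples the norm, and we repeat the argument with $a_{N-1},\dots,a_1$.

All $T_t$ with $t\in U$ have the same diagonal. So if $t,t'\in U$ and $|t-t'|\lesssim\omega^2$, then $T_{t'}^{-1}T_t=I+X$ with $X$ strictly upper triangular and bounded.

Since $U$ is connected, the closed grid cubes of side $\omega^2$ that meet it have a connected union. Any two points of $U$ are therefore joined by a chain in $U$ with $R\lesssim\omega^{-2j}$ steps, each of length $O(\omega^2)$. A product of $N$ strictly upper triangular $N\times N$ matrices vanishes. Hence the product of the $R$ matrices $I+X$ along the chain has norm $O(R^{N-1})$. This proves (10).

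At the cost of a polylogarithmic factor, keep only the points $z\in S$ for which $t(z)$ lies in the most populated piece $U$. Let $\|\cdot\|$ be the norm at one fixed point of $U$.

**2. Thin cubes.** Choose a dyadic $\delta\asymp\varepsilon/\omega$ with $\sqrt N\delta\omega\le\varepsilon/2$. Let $Q$ be a dyadic cube of side $\delta$ that meets $S$. Among the vectors $x(z)$ with $z\in S\cap Q$, choose a basis $x_1,\dots,x_r$ of their span with maximal volume. By Cramer's rule, all these vectors lie in
$$E_Q:=\Big\{\sum_ka_kx_k:|a_k|\le1\Big\}.$$
Call $Q$ *full* if, for some $z\in S\cap Q$, the map $\iota$ sends every $t'\in[0,1]^j$ with $|t'-t(z)|\le\omega$ into $E_Q$. Otherwise call it *thin*.

If $Q$ is thin, each $t(z)$ with $z\in S\cap Q$ is within $\omega$ of the boundary of $\iota^{-1}(E_Q)$. So $x(z)$ is within $\omega$ of the image $V_Q$ of that boundary. By (S1) and (S2), $V_Q$ has bounded complexity and dimension at most $j-1$. Moving each $x(z)$ to $V_Q$ preserves (8) on $S\cap Q$ with margin $\varepsilon/2$.

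After zooming, the thin cubes of all sets $S$ therefore give a collection of $(j-1,\varepsilon/(2\delta))$-visible sets with budget $B\delta^{-d}$. By induction, its size is at most a polylogarithmic factor times
$$B\delta^{-d}\omega^{-d+u^{j-1}}\asymp B\varepsilon^{-d+u^j}.$$

**3. Full cubes.** Put $\bar x_Q=x_1+\dots+x_r$. Let $Q,Q'$ be full cubes of the same set $S$, possibly equal. Take $z\in S\cap Q$ and $z'\in S\cap Q'$, and let $\ell=z-z'$.

A basis vector of $Q$ has the form $x_k=x(z_k)$ with $z_k\in S\cap Q$. By (8),
$$\ell\cdot x_k=(z_k-z')\cdot x_k+(z-z_k)\cdot x_k\ge-N\delta.$$
Hence
$$\ell\cdot\bar x_Q\ge\sum_k|\ell\cdot x_k|-2N^2\delta=\max_{x\in E_Q}|\ell\cdot x|-2N^2\delta.$$
In the same way, $\ell\cdot\bar x_{Q'}\le N^2\delta$. Since $Q$ is full and $\varepsilon|\ell|\lesssim\delta$, (9) and (10) give
$$\ell\cdot(\bar x_Q-\bar x_{Q'})\ge\|\ell\|/\Lambda-C\delta.\tag{11}$$

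Also by (9) and (10), every $\bar x_Q$ has dual norm at most $N\Lambda$. Divide this dual ball into $O(\Lambda^{2N})$ classes of dual diameter at most $1/(2\Lambda)$. If $\bar x_Q$ and $\bar x_{Q'}$ lie in the same class, (11) implies $\|z-z'\|\lesssim\Lambda\delta$. On the other hand, (8)–(10) imply $\|z-z'\|\ge\varepsilon/\Lambda$ for $z\ne z'$.

By comparison of volumes, each class accounts for $O((\Lambda^2\delta/\varepsilon)^N)$ points. The number of points of $S$ in full cubes is therefore at most a constant times
$$\Lambda^{4N}\omega^{-N}\lesssim\omega^{-9nN^2}=\varepsilon^{-1/2}\le\varepsilon^{-d+u^j}.$$
There are at most $B$ sets $S$, so the induction is complete. ∎

**Proof of Theorem 4, part 2) and the final assertions.** Put $N=D+1$, $\hat x=(x,1)$ and $\hat z=(2z,-|z|^2)$. An exposed family satisfies $(\hat z_i-\hat z_j)\cdot\hat x_i\ge\varepsilon$ for $i\ne j$.

Fix an integer $K$. By Taylor's theorem, $\mathcal A$ lies within a small multiple of $\varepsilon$ of the union of $O(\varepsilon^{-n/K})$ polynomial images of $[0,1]^n$ of degree less than $K$. Move each $x_i$ to one of these patches, which costs at most half the margin. Group the $\hat z_i$ by patch.

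After a translation and constant rescalings, we have a collection of $(n,\kappa\varepsilon)$-visible sets with budget $O(\varepsilon^{-n/K})$. Proposition 15 gives
$$\nu\lesssim\varepsilon^{-d+u^n-n/K}\operatorname{polylog}.$$
Apply Lemma 8 and let $K\to\infty$. Since $u$ does not depend on $K$, this proves part 2).

For $\mathcal V_n$ we have $18n(D+1)^2=O(n^5)$. The asymptotic statement now follows from parts 2) and 3) and Stirling's formula. Finally, if $n>40d$, then
$$\frac{d(6d)^{n-1}}{(n-1)!}\le d\Big(\frac{6ed}{n-1}\Big)^{n-1}\le d\,(0.41)^{n-1}<d\,2^{-n}\le\Delta(d,n).\qquad∎$$

**Proof of Corollary 6.** Let $\gamma\ge1$ and $\varepsilon=m^{-1/(2\alpha+\gamma)}$.

Suppose first that exposed families on $\mathcal A$ have size $\lesssim\varepsilon^{-\gamma}\operatorname{polylog}$. Round the sets $Z$ of Lemma 8 to an $\varepsilon$-grid. Replace $g$ by a step function with steps of length $\varepsilon$ and values in $\varepsilon^\alpha\mathbb Z\cap[0,1]$. This gives a uniform $O(\varepsilon^\alpha)$-cover $\mathcal G$ of $\mathcal F$ on $\mathcal A$ with $\log|\mathcal G|\lesssim\varepsilon^{-\gamma}\operatorname{polylog}$. Least squares over a finite class of $[0,1]$-valued functions has risk at most a constant times
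$$\min_{\tilde f\in\mathcal G}\sup_{\mathcal A}|f-\tilde f|^2+\frac{1+\log|\mathcal G|}m$$
by [15, Lemma 4]. Hence $\mathcal R_m(\mathcal A)\lesssim\varepsilon^{2\alpha}\operatorname{polylog}$.

Suppose next that there is a level $\varepsilon$-exposed family of size $\nu\gtrsim\varepsilon^{-\gamma}$. Let $X$ be uniform on $x_2,\dots,x_\nu$ and consider the functions in (2). Changing one index changes the function by $\varepsilon^{2\alpha}/(\nu-1)$ in squared $L_2$ distance. The two sample laws have Kullback–Leibler divergence $m\varepsilon^{2\alpha}/(2(\nu-1))\lesssim1$. Assouad's lemma [17, Theorem 2.12] gives $\mathcal R_m(\mathcal A)\gtrsim\varepsilon^{2\alpha}$.

Both assertions follow from the bounds on exposed families in Sections 6.2, 7.2 and 7.3. ∎

## 8 Conclusion and future directions

The covering dimension of the attractors gives the right exponent for distance-based functions if one bound must hold in every ambient dimension. On a fixed domain, the exponent also reflects how many attractors the inputs can distinguish. This number depends on the smoothness of the norm and on both the dimension and the shape of the domain.

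Several questions remain. On $\mathcal V_n$, the logarithm of the reciprocal gain lies between $(1-o(1))\,n\log n$ and $(5+o(1))\,n\log n$, and we have not determined the constant. We do not know whether the gain on smooth $n$-dimensional domains has a positive lower bound independent of $D$. We have also not treated noninteger $d$, or regression with a prescribed input distribution.

## 9 Appendix

### 9.1 Proof of Lemma 11

Order the numbers so that $b_1\ge\dots\ge b_n$. Put $b_0=1$, and $b_i=0$ for $i>n$. Define
$$\mu=\max_{0\le u\le1}\big(du-F(u)\big),\qquad S_i=\mu+\sum_{l>i}b_l.$$
Fix integers $i,e\ge0$. In $F(b_i)$, the terms with index $l\le i$ vanish. Bound the next $e$ terms by $b_i-b_l$ and the remaining terms by $b_l$. This gives
$$db_i-\mu\le F(b_i)\le eb_i-(S_i-S_{i+e})+(S_{i+e}-\mu),$$
that is,
$$2S_{i+e}\ge S_i+(d-e)b_i.$$
Write $n=kd+j$ as in (1). The choice $(i,e)=(0,0)$ gives $S_0\ge d$. The choice $(0,j)$ then gives $S_j\ge d-j/2$. Applying the inequality $k$ more times with $e=d$ yields $\mu=S_n\ge2^{-k}(d-j/2)$. ∎

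### 9.2 The network in Lemma 8

We use three facts from [7, Sections 5 and 9.2].

- A polynomial of degree $k$ with bounded coefficients is approximated on $[-1,1]$ within $\varepsilon$ with depth and size polynomial in $k$ and $\log(1/\varepsilon)$.
- The minimum of $k\ge2$ numbers is computed exactly with depth $O(\log k)$ and size $O(k\log k)$.
- The function $g$ is approximated within $O(\varepsilon^\alpha)$ with depth $O(\log(1/\varepsilon))$ and size $O(\varepsilon^{-1}\log(1/\varepsilon))$.

To handle real $p$, let $\chi$ clip its argument to $[\frac12,1]$. For $|t|\le1$,
$$\max\{|t|,2^{-K}\}^p=2^{-Kp}+\sum_{k=0}^{K-1}2^{-kp}\big(\chi(2^k|t|)^p-2^{-p}\big).$$
The binomial series for $t^p$ in powers of $1-t$ has bounded coefficients and converges geometrically on $[\frac12,1]$. Taking $K$ and the degree of order $\log(1/\varepsilon)$ gives a network of polylogarithmic size that approximates $\varphi(\cdot,z)$ within $\varepsilon$.

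Run these networks in parallel for $z\in Z$, take the minimum, clip it to $[0,1]$, and apply the network for $g$. The error is $O(\varepsilon^\alpha)$. Since $|Z|\le|X|\lesssim\varepsilon^{-D}$, the depth is polylogarithmic and the size is $\lesssim(|Z|+\varepsilon^{-1})\operatorname{polylog}$. ∎
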